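# One- and Two-Batch Randomized Preconditioners for Strong Constraint 4D-Var: Sharper Guarantees and Lower Bounds for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Each Gauss–Newton step of strong constraint 4D-Var requires a solve with $I+A^\top A$, where $A\in\mathbb R^{m\times n}$ is available only through model runs. Subrahmanya, Rao and Saibaba precondition this system using one or two parallel batches of runs. They bound the condition number $\kappa$ through the sum of the trailing eigenvalues of $A^\top A$. We show that the data of their two-batch methods, processed differently, replace this sum by the Euclidean norm of the trailing eigenvalues. For eigenvalues $\lambda_1j^{-\alpha}$ with $1/2<\alpha\le1$, a sketch of size $\ell$ then gives $\mathbb E\kappa=1+O_\alpha(\lambda_1\ell^{-\alpha})$ in every dimension, whereas the Nyström preconditioner of fixed size tends to the identity as $m$ grows. For one batch, we bound $\mathbb E\kappa$ by a quantity that stays bounded as $\lambda_1$ grows. When $n\ge2m$, we also prove lower bounds for every spectrum and every one- or two-batch method. At constant success probability, our methods attain them up to absolute factors in $\kappa-1$ and in the batch size.

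## 1 Introduction

Strong constraint 4D-Var (SC-4DVAR) estimates the initial state of a dynamical system from a prior and a sequence of observations. The Gauss–Newton (GN) method reduces this task to linear systems, which are solved by preconditioned conjugate gradients. Every iteration needs a run of the tangent linear model (TLM) and a run of the adjoint model (ADJ), and these runs are sequential. Sketching moves much of this work into a few batches of runs that can be executed in parallel.

Subrahmanya, Rao and Saibaba [1] analyze three sketches. RandSVD and Nyström use a batch of TLM runs followed by a batch of ADJ runs. SingleView performs all runs in one batch. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the data-misfit Hessian $H$, and let $\kappa$ be the preconditioned condition number. For RandSVD and Nyström with $r+p$ Gaussian vectors, $p\ge2$, Theorems 1 and 2 of [1] give

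$$\mathbb E\kappa\le1+\Psi_H(r,p),\qquad \Psi_H(r,p)=\lambda_{r+1}+\frac r{p-1}\sum_{j>r}\lambda_j. \tag{1}$$

For SingleView with $2r+1$ TLM and $4r+3$ ADJ runs, Theorem 3 of [1] gives

$$\mathbb E\sqrt\kappa\le1+4\Big(\lambda_1\sum_{j>r}\lambda_j\Big)^{1/2}+4\sum_{j>r}\lambda_j. \tag{2}$$

We ask how small $\kappa$ can be made with the same number of batches.

**Contributions.** Let $r\ge4$, and define

$$\tau_q(r)=\Big(\lambda_{r+1}^q+\frac1r\sum_{j>r}\lambda_j^q\Big)^{1/q},\qquad q=1,2.$$

Below, $C$ denotes an absolute constant.

1. **Two batches.** From the data of a Nyström sketch with $8r$ columns, we build a preconditioner with $\mathbb E\kappa\le1+C\tau_2(r)$. The expected relative error of the sketched GN step is at most $C\tau_2(r)$. The Nyström preconditioner itself satisfies no such condition number bound.
2. **One batch.** With $4r$ TLM and $4r$ ADJ runs, we obtain $\mathbb E\kappa\le1+C(\tau_1(r)+\sqrt{\tau_1(r)})$. This removes the two weaknesses of (2) noted in [1]: the growth with $\lambda_1$ and the square root on $\kappa$.
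3. **Optimality.** We identify an explicit function $\Phi_q(r)$ of the spectrum such that our $q$-batch method has $\kappa-1\le C\Phi_q(r)$ with probability at least $0.9$. Suppose the state dimension is at least twice the number of observations and the singular vectors are uniformly random. Then every $q$-batch method with at most $r/C$ runs of each kind per batch has $\kappa-1\ge\Phi_q(r)/C$ with probability at least $2/5$.

**Literature review.** The closest result is due to Frangella, Tropp and Udell [2]. Their Proposition 2.2 sharpens (1) to $1+C\tau_1(r)$ with $2r+1$ columns, which still involves the sum of the tail. Epperly and Webber [3] give sharp worst-case errors for the three sketches in the Frobenius or trace norm, but those results do not concern conditioning. Power and block Krylov iterations reduce the effect of the tail at the cost of further batches [4, 5]. Other randomized preconditioners use row sketches [6] or range deflation [7], and applications to data assimilation include [8, 9]. The survey [10] lists Hessians with slowly decaying spectra as an open challenge in this application.

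Our algorithms use known components: the two-sided sketch and its symmetrization [11, 12, 13], error estimation from independent Gaussian vectors [14, 15], and a scalar shift on the complement of the computed subspace [2]. The sketch error estimate in Lemma 3 follows the analyses in [12, 14]. What is new is the choice of truncation and shift, the resulting condition number bounds, and the lower bounds. The lower bounds use rotation invariance to reduce adaptive queries to Krylov spaces, an idea from [16, 17]. They also use the classical angle between the two blocks of a partitioned matrix [18].

## 2 Background

Let $\Gamma$ be the prior covariance and $g\ne0$ the gradient at the current iterate. Let $A\in\mathbb R^{m\times n}$, with $m\le n$, be the linearized observation map, scaled by the prior and noise covariances as in [1]. A product with $A$ is a TLM run, and a product with $A^\top$ is an ADJ run. The GN step is

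$$\delta x=-\Gamma^{1/2}M^{-1}\Gamma^{1/2}g,\qquad M=I+H,\qquad H=A^\top A.$$

A positive definite approximation $P$ of $M$ has two uses. *SketchSolv* substitutes $P$ for $M$ to obtain a step $\delta\hat x$. *SketchPrec* uses $P$ as a preconditioner. The corresponding measures of quality are

$$\operatorname{err}(P)=\frac{\|\delta x-\delta\hat x\|_{\Gamma^{-1}}}{\|\delta x\|_{\Gamma^{-1}}},\qquad \kappa(P,M)=\kappa_2(P^{-1/2}MP^{-1/2}).$$

Unmarked norms are Euclidean or spectral. As in [1, Theorem 4],

$$\operatorname{err}(P)\le\|P^{-1}(P-M)\|\le\|P-M\|\qquad\text{if }P\succeq I. \tag{3}$$

The Nyström approximation $H_{\rm Nys}=H\Omega(\Omega^\top H\Omega)^\dagger\Omega^\top H$ satisfies $0\preceq H_{\rm Nys}\preceq H$. RandSVD produces the same matrix from the same $\Omega$ [3, Fact 3.5]. For Gaussian $\Omega$ with $k+p$ columns and $p\ge2$, the proof of [1, Theorem 1] gives

$$\mathbb E\|H-H_{\rm Nys}\|\le\Psi_H(k,p). \tag{4}$$

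A **$q$-batch method of width $\ell$** accesses $A$ in $q$ successive batches. In each batch it applies $A$ to at most $\ell$ vectors and $A^\top$ to at most $\ell$ vectors. These vectors may depend on earlier batches and on internal randomness. The method then returns a positive definite matrix $P$, with no restriction on its form or arithmetic cost.

## 3 Methodology

All Gaussian matrices have independent standard normal entries, and arithmetic is exact.

### 3.1 A two-sided sketch with an error estimate

Let $X$ be either $A$ or $H$. Draw independent Gaussian matrices $\Omega_1,\Omega_2,\Omega_3$ with $2r$, $4r$ and $2r$ columns. Let $Q$ be an orthonormal basis of the range of $X\Omega_1$, and set

$$\widetilde X=Q(\Omega_2^\top Q)^\dagger\Omega_2^\top X.$$

When $X=H$, replace $\widetilde X$ by its symmetric part. Estimate the error by

$$\varepsilon=\frac4{\sqrt{2r}}\,\|X\Omega_3-\widetilde X\Omega_3\|.$$

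The reason to apply this construction to $H$ is as follows. The trailing eigenvalues contribute $(\sum_{j>r}\lambda_j)I$ to the mean of the Nyström core $\Omega^\top H\Omega$, and this shrinks $H_{\rm Nys}$. Their contribution to $\Omega_2^\top H\Omega_1$ has mean zero.

### 3.2 The preconditioners

**Algorithm 1 (TwoBatch).**

1. Compute $H[\Omega_1,\Omega_2,\Omega_3]$ by $8r$ TLM runs followed by $8r$ ADJ runs. Form $\widetilde H$ and $\varepsilon$ with $X=H$. Form $H_{\rm Nys}$ from all $8r$ columns.
2. If $\|\widetilde H-H_{\rm Nys}\|\le2\varepsilon$, return $P=I+H_{\rm Nys}$.
3. Let $(\widehat V,\widehat\Lambda)$ collect the eigenpairs of $\widetilde H$ with eigenvalue greater than $4\varepsilon$. If there are none, return $P=I$.
4. Let $\nu$ be the smallest diagonal entry of $\widehat\Lambda$, and let $\mu=1+\varepsilon^2/(1+\nu)$. Return
$$P=\widehat V(I+\widehat\Lambda)\widehat V^\top+\mu(I-\widehat V\widehat V^\top).$$

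**Algorithm 2 (OneBatch).**

1. Compute $A[\Omega_1,\Omega_3]$ and $A^\top\Omega_2$ simultaneously. Form $\widetilde A$ and $\varepsilon$ with $X=A$.
2. If $\|\widetilde A\|\le2\varepsilon$, return $P=I$. Otherwise return $P=(1+\varepsilon^2)I+\widetilde A^\top\widetilde A$.

Neither algorithm needs to know the spectrum. In factored form, the postprocessing takes $O(nr^2+r^3)$ flops, and each application of $P^{-1}$ takes $O(nr)$ flops.

## 4 Analysis of the sketching methods

We fix notation in Section 4.1 and state the results in Section 4.2. Sections 4.3 and 4.4 prove the upper bounds, and Section 4.5 proves the lower bounds.

### 4.1 Setup for the analysis

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and we set $\lambda_j=0$ for $j>m$. Both $\tau_1$ and $\tau_2$ are nonincreasing in $r$, and

$$\lambda_{r+1}\le\tau_2(r)\le\sqrt{\lambda_{r+1}\tau_1(r)}\le\tau_1(r). \tag{5}$$

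For $\lambda>0$ and $\tau\ge0$, define

$$f_q(\lambda,\tau)=u+\sqrt{\frac{u\lambda}{1+\lambda}},\qquad\text{where } u=\lambda\min\{1,(\tau/\lambda)^q\},$$

and put $f_q(0,\tau)=0$. Let

$$F_q(\tau)=\max_jf_q(\lambda_j,\tau),\qquad \Phi_q(r)=F_q(\tau_q(r)),\qquad w=\sqrt{\frac{\lambda_1}{1+\lambda_1}}.$$

The function $F_q$ is nondecreasing, and

$$F_q(t\tau)\le t^qF_q(\tau)\quad(t\ge1),\qquad F_1(\tau)\le\tau+w\sqrt\tau,\qquad F_2(\tau)\le2\tau. \tag{6}$$

For $\lambda\ge\tau>0$ we have $f_2(\lambda,\tau)=\tau^2/\lambda+\tau/\sqrt{1+\lambda}$. For $\lambda\le12\tau$ we have $f_2(\lambda,\tau)\ge\lambda/144$. Hence, with the convention $\lambda_0=\infty$,

$$\lambda_{d+1}+\frac{\tau^2}{\lambda_d}+\frac{\tau}{\sqrt{1+\lambda_d}}\lesssim F_2(\tau)\qquad\text{if }\lambda_d\ge\tau\text{ and }\lambda_{d+1}\le12\tau. \tag{7}$$

We use two standard facts about a Gaussian matrix $G$.

**(G1)** If $G$ has $L$ columns and $B$ is fixed, then with probability at least $1-2e^{-t^2/2}$,
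$$\big|\|BGy\|-\|B\|_F\big|\le(\sqrt L+1+t)\|B\|\qquad\text{for all unit }y\in\mathbb R^L.$$
This follows from the Chevet and Gordon inequalities [19], the bound $\mathbb E\|B\xi\|\ge\|B\|_F-\|B\|$ for a Gaussian vector $\xi$, and Gaussian concentration. In particular, $(\mathbb E\|BG\|^4)^{1/2}\lesssim\|B\|_F^2+L\|B\|^2$.

**(G2)** If $G$ is $k\times2k$ with $k\ge4$, then $\mathbb E\|G^\dagger\|^2\lesssim1/k$. This follows by integrating the tail bound in [14, Proposition 10.4].

### 4.2 Summary of main results

**Theorem 1 (TwoBatch).** *Let $r\ge4$, and let $P$ be the output of Algorithm 1 on any matrix $A$.*

1. *The SketchSolv error satisfies $\mathbb E\operatorname{err}(P)\lesssim\tau_2(r)$.*
2. *The condition number satisfies $\mathbb E\,\kappa(P,M)-1\lesssim\tau_2(r)$.*
3. *There is an event $\mathcal G$ of probability at least $1-5^{-r}$ such that, for all $k\ge1$ and $p\ge2$ with $k+p=8r$,*
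$$\mathbb E[\kappa(P,M)\mid\mathcal G]-1\lesssim\min\{\Phi_2(r),\Psi_H(k,p)\}.$$

*Proof.* See Section 4.4.

In terms of the intrinsic dimension $\mathrm{id}_r=\sum_{j>r}\lambda_j/\lambda_{r+1}$ of [1], the bounds for sketch size proportional to $r$ compare as follows.

| Result | Bound on $\mathbb E\kappa-1$, up to a constant |
|---|---|
| Subrahmanya, Rao and Saibaba [1] | $\lambda_{r+1}(1+\mathrm{id}_r)$ |
| Frangella, Tropp and Udell [2] | $\lambda_{r+1}(1+\mathrm{id}_r/r)$ |
| Theorem 1 | $\tau_2(r)\le\lambda_{r+1}\sqrt{1+\mathrm{id}_r/r}$ |

For exponentially decaying spectra, a constant factor in the sketch size matters. Part 3 covers this case: on $\mathcal G$, the bound (1) is retained up to a constant with exactly the same number of runs.

The improvement cannot be obtained by a better analysis of RandSVD or Nyström.

**Proposition 1.** *Let $\lambda_1\ge\lambda_2\ge\cdots>0$ satisfy $\sum_j\lambda_j=\infty$ and $\sum_j\lambda_j^2<\infty$. For each $m$, let $H$ have order $n>m$ and nonzero eigenvalues $\lambda_1,\dots,\lambda_m$. For a Gaussian sketch of fixed size, as $m\to\infty$,*
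$$\|H_{\rm Nys}\|\to0\quad\text{and}\quad\kappa(I+H_{\rm Nys},M)\to1+\lambda_1\qquad\text{in probability}.$$

*Proof.* See Section 4.5.

The limit $1+\lambda_1$ is the condition number of $M$ itself. For the same spectra, $\tau_2(r)\to0$ as $r\to\infty$, uniformly in $m$.

**Theorem 2 (OneBatch).** *Let $r\ge4$, and let $P$ be the output of Algorithm 2 on any matrix $A$.*

1. *The SketchSolv error satisfies $\mathbb E\operatorname{err}(P)\lesssim\tau_1(r)+\sqrt{\lambda_1\tau_1(r)}$.*
2. *The condition number satisfies $\mathbb E\,\kappa(P,M)-1\lesssim\tau_1(r)+w\sqrt{\tau_1(r)}$.*
3. *There is an event $\mathcal G$ of probability at least $1-5^{-r}$ such that $\mathbb E[\kappa(P,M)\mid\mathcal G]-1\lesssim\Phi_1(r)$.*

*Proof.* See Section 4.4.

**Theorem 3 (Lower bound).** *There are absolute constants $C_0,c>0$ with the following property. Let $q\in\{1,2\}$, $\ell\ge1$, $r\ge C_0\ell$ and $n\ge2m$. Fix any $\lambda_1\ge\dots\ge\lambda_m\ge0$. Let $A=U\Sigma V^\top$, where $\Sigma\in\mathbb R^{m\times n}$ is diagonal with entries $\sqrt{\lambda_j}$, and $U,V$ are independent Haar orthogonal matrices. Then every $q$-batch method of width $\ell$, even one that knows the spectrum, satisfies*
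$$\mathbb P\{\kappa(P,M)\ge1+c\,\Phi_q(r)\}\ge2/5.$$

*Proof.* See Section 4.5.

By Markov's inequality, Theorems 1 and 2 give $\kappa-1\lesssim\Phi_q(r)$ with probability at least $0.9$, using width at most $8r$. The upper and lower bounds therefore match up to absolute factors in $\kappa-1$ and in the width. Some hypothesis such as $n\ge2m$ is needed: if $m=n$ and all eigenvalues are equal, then $\kappa(I,M)=1$.

**Number of samples.** Suppose that $\lambda_j=\lambda_1j^{-\alpha}$ for $j\le m$, with $\lambda_1\ge1$ and $r<m$. With constants depending on $\alpha$,

$$\Phi_2(r)\asymp\tau_2(r)\asymp\lambda_1r^{-\alpha}\quad(\alpha>1/2),\qquad \Phi_1(r)\asymp\lambda_1r^{-\alpha}+\sqrt{\lambda_1r^{-\alpha}}\quad(\alpha>1).$$

Two batches thus give dimension-independent guarantees for the mildly ill-posed range $1/2<\alpha\le1$, which [1] leaves aside. For $\alpha>1$, large $m$ and $n\ge2m$, reaching $\kappa\le1+\xi$ with small $\xi$ takes width of order $(\lambda_1/\xi)^{1/\alpha}$ with two batches. With one batch it takes order $(\lambda_1/\xi^2)^{1/\alpha}$. Part of the disadvantage of SingleView observed in [1] is therefore shared by every one-batch method.

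### 4.3 Structural analysis

The results of this subsection are deterministic. We assume that $\varepsilon>0$ and that, for some $\vartheta\ge1$,

$$\eta:=\max\{\|X-\widetilde X\|,\varepsilon\}\le\vartheta\varepsilon. \tag{8}$$

The case $\vartheta=1$ means that $\varepsilon$ is a valid upper bound on the error.

**Lemma 1.** *Under (8), the output of Algorithm 1 satisfies*
$$P\succeq I,\qquad\|P-M\|\le5\eta,\qquad\kappa(P,M)-1\lesssim\vartheta^3\eta.$$
*If $\vartheta=1$, then $\kappa(P,M)-1\lesssim\min\{F_2(\varepsilon),\|H-H_{\rm Nys}\|\}$.*

*Proof.* Write $\kappa=\kappa(P,M)$ and $E=H-H_{\rm Nys}$. The bound $P\succeq I$ holds by construction. If $\vartheta=1$ and the algorithm continues past step 2, then $\|E\|>\varepsilon\ge F_2(\varepsilon)/2$. For steps 3 and 4, the last claim therefore reduces to $\kappa-1\lesssim F_2(\varepsilon)$.

*Exit at step 2.* Here $\|P-M\|=\|E\|\le3\eta$ and $P\preceq M\preceq(1+\|E\|)P$. It remains to prove the bound by $F_2(\varepsilon)$ when $\vartheta=1$.

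Let $d$ be the number of eigenvalues of $H$ above $12\varepsilon$. Split any vector as $x=x_1+x_2$, where $x_1$ is its projection onto the corresponding eigenvectors. Since $0\preceq E\preceq H$ and $\|E\|\le3\varepsilon$,

$$x^\top Ex\le2x_1^\top Ex_1+2x_2^\top Ex_2\le a\,x^\top Mx+2\lambda_{d+1}\,x^\top Px,\qquad a=\frac{6\varepsilon}{1+\lambda_d}\le\frac12.$$

Thus $(1-a)M\preceq(1+2\lambda_{d+1})P$. By (7), $\kappa-1\le2a+4\lambda_{d+1}\lesssim F_2(\varepsilon)$.

*Exit at step 3.* Here $\kappa-1\le\lambda_1=\|P-M\|\le5\eta$. If $\vartheta=1$, apply (7) with $d=0$.

*Exit at step 4.* Complete $\widehat V$ to an orthogonal matrix $[\widehat V,W]$, and let $H_{ij}$ and $M_{ij}$ denote blocks in this basis. Put

$$\beta=\frac\varepsilon{\sqrt{1+\nu}},\qquad\rho=\frac\beta{\sqrt\mu},\qquad h=\|H_{22}\|.$$

Then $\mu=1+\beta^2\le1+\nu$, and

$$\beta\le\varepsilon,\qquad\beta^2\le\varepsilon/4,\qquad\rho\le\min\{1,\beta\},\qquad h\le5\eta,\qquad\|H_{12}\|\le\eta.$$

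The eigenvalues of $W^\top\widetilde HW$ lie in $[-\eta,4\varepsilon]$. Hence $\|P-I-\widetilde H\|\le4\eta$ and $\|P-M\|\le5\eta$.

Suppose first that $\nu<2\eta$, which is impossible when $\vartheta=1$. Since $P\succeq\mu I$ and $M\succeq I$,
$$\kappa\le(1+5\eta/\mu)(1+5\eta).$$
If $\eta>1$, then $\mu\ge\varepsilon^2/(3\eta)\ge\eta/(3\vartheta^2)$. Thus $\eta/\mu\le\min\{\eta,3\vartheta^2\}$ for every value of $\eta$, and $\kappa-1\lesssim\vartheta^2\eta$.

Now suppose that $\nu\ge2\eta$. Put $T=(I+\widehat\Lambda)^{-1/2}$, $K=TM_{11}T$ and $B=TM_{12}$. Then
$$\|K-I\|\le a:=\frac{\eta}{1+\nu}\le\min\{1/2,\vartheta\rho\},\qquad\|B\|\le\vartheta\beta.$$
The Schur complement $S=M_{22}-M_{21}M_{11}^{-1}M_{12}$ satisfies $S\succeq I$, because $S^{-1}$ is a diagonal block of $M^{-1}\preceq I$. The matrix $N=P^{-1/2}MP^{-1/2}$ and its inverse are

$$N=\begin{bmatrix}K&B/\sqrt\mu\\B^\top/\sqrt\mu&M_{22}/\mu\end{bmatrix},\qquad
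N^{-1}=\begin{bmatrix}K^{-1}+K^{-1}BS^{-1}B^\top K^{-1}&-\sqrt\mu\,K^{-1}BS^{-1}\\-\sqrt\mu\,S^{-1}B^\top K^{-1}&\mu S^{-1}\end{bmatrix}.$$

Bounding the diagonal and off-diagonal parts separately gives

$$\|N\|\le(1+2\vartheta\rho)\max\Big\{1,\frac{1+h}\mu\Big\},\qquad\|N^{-1}\|\le\frac{\mu(1+2\vartheta^2\rho)}{(1-a)^2}.$$

Since $(1-a)^{-2}\le\min\{4,1+6a\}$, their product is at most $(1+38\vartheta^3\rho)(1+\beta^2+h)$. Therefore

$$\kappa-1\lesssim\vartheta^3(\beta+\beta^2+h)\lesssim\vartheta^3\eta. \tag{9}$$

Finally let $\vartheta=1$, and let $d$ be the number of columns of $\widehat V$. Weyl's inequality gives $\lambda_{d+1}\le5\varepsilon$ and $3\varepsilon\le\lambda_d\le2\nu$. We claim that

$$h\le5\lambda_{d+1}+2\varepsilon^2/\nu. \tag{10}$$

If $\lambda_{d+1}\ge\varepsilon$, this follows from $h\le5\varepsilon$. Otherwise $H_{11}-\lambda_{d+1}I\succeq(\nu-2\varepsilon)I\succeq(\nu/2)I$. The matrix $H-\lambda_{d+1}I$ has at most $d$ positive eigenvalues, so the Schur complement of this $d\times d$ block is negative semidefinite. That is,

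$$H_{22}\preceq\lambda_{d+1}I+H_{21}(H_{11}-\lambda_{d+1}I)^{-1}H_{12}\preceq(\lambda_{d+1}+2\varepsilon^2/\nu)I.$$

This proves (10). Combining (9), (10), $\nu\ge\lambda_d/2$ and (7) gives $\kappa-1\lesssim F_2(\varepsilon)$. ∎

**Lemma 2.** *Under (8), the output of Algorithm 2 satisfies*
$$P\succeq I,\qquad\|P-M\|\lesssim\sqrt{\lambda_1}\,\eta+\eta^2,\qquad\kappa(P,M)-1\lesssim\vartheta^2(w\eta+\eta^2).$$
*If $\vartheta=1$, then $\kappa(P,M)-1\lesssim F_1(\varepsilon^2)$.*

*Proof.* If $\|\widetilde A\|\le2\varepsilon$, then $P=I$ and $\kappa-1\le\lambda_1=\|P-M\|\le9\eta^2$. For $\vartheta=1$, this gives $\kappa-1\le9\min\{\lambda_1,\varepsilon^2\}\le9F_1(\varepsilon^2)$.

Otherwise, $\|A-\widetilde A\|\le\eta$ gives $\|P-M\|\le2\sqrt{\lambda_1}\eta+2\eta^2$, as well as

$$x^\top Px\le x^\top Mx+2\eta\|Ax\|\|x\|+2\eta^2\|x\|^2,$$
$$x^\top Mx\le x^\top Px+2\eta\|\widetilde Ax\|\|x\|+\eta^2\|x\|^2.$$

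If $x^\top Mx=1$, then $\|Ax\|\le w$ and $\|x\|\le1$. Hence $P\preceq(1+a)M$ with $a=2w\eta+2\eta^2$.

If $x^\top Px=1$, then $\|x\|\le\min\{1,1/\varepsilon\}$, so $\eta\|x\|\le\min\{\eta,\vartheta\}$. Also,
$$\|\widetilde Ax\|\le\min\{1,\sqrt{\lambda_1}+\eta\}\le\min\{1,\sqrt2\,w+\eta\}.$$
Hence $M\preceq(1+b)P$ with $b=3\min\{\vartheta^2,w\eta+\eta^2\}$. It follows that
$$\kappa-1\le b+a(1+b)\lesssim\vartheta^2(w\eta+\eta^2).$$

If $\vartheta=1$, then $\sqrt{\lambda_1}\ge\|\widetilde A\|-\varepsilon>\varepsilon$. In that case $w\eta+\eta^2=f_1(\lambda_1,\varepsilon^2)\le F_1(\varepsilon^2)$. ∎

### 4.4 Analysis in expectation

**Lemma 3.** *Let $r\ge4$. Put $\zeta^2=\tau_1(r)$ if $X=A$, and $\zeta=\tau_2(r)$ if $X=H$. There is a random variable $\vartheta\ge1$ for which (8) holds almost surely and*
$$\mathbb P\{\vartheta>1\}\le5^{-r},\qquad\mathbb E[\vartheta^3\eta]\lesssim\zeta,\qquad\mathbb E[\vartheta^3\eta^2]\lesssim\zeta^2.$$

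*Proof.* Define the norm $\|B\|_\star^2=\|B\|^2+\|B\|_F^2/r$. It is invariant under transposition, and $\|BC\|_\star\le\|B\|_\star\|C\|$. By (G1),

$$\mathbb E\|BG\|_\star^2\lesssim r\|B\|_\star^2 \tag{11}$$

for Gaussian $G$ with at most $4r$ columns.

Let $D=X-\widetilde X$. We first show that $\mathbb E\|D\|_\star^2\lesssim\zeta^2$. If $\operatorname{rank}X\le2r$, then $D=0$ almost surely, so assume that the rank is larger. Let $\Sigma_2$ contain the singular values of $X$ after the first $r$, so that $\|\Sigma_2\|_\star=\zeta$. Put $B=(I-QQ^\top)X$. The structural bound [14, Theorem 9.1], applied in the spectral and Frobenius norms, gives

$$\|B\|_\star^2\le\|\Sigma_2\|_\star^2+\|\Sigma_2G_2G_1^\dagger\|_\star^2.$$

Here $G_1\in\mathbb R^{r\times2r}$ and $G_2$ are the independent Gaussian blocks of $\Omega_1$ in the right singular basis of $X$. By (11) and (G2), $\mathbb E\|B\|_\star^2\lesssim\zeta^2$.

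Before symmetrization,
$$D=B-Q(\Omega_2^\top Q)^\dagger\Omega_2^\top B.$$
Given $\Omega_1$, the matrix $\Omega_2^\top Q$ is a $4r\times2r$ Gaussian matrix. It is independent of $\Omega_2^\top B$, because $Q^\top B=0$. A second use of (11) and (G2) gives $\mathbb E\|D\|_\star^2\lesssim\zeta^2$. Symmetrization does not increase this norm.

Now condition on $D$, and let $v$ be a leading right singular vector of $D$. The variable $\chi^2=\|\Omega_3^\top v\|^2$ is chi-squared with $2r$ degrees of freedom, and $\|D\Omega_3\|\ge\|D\|\chi$. Thus (8) holds with
$$\vartheta=\max\{1,\sqrt{2r}/(4\chi)\}.$$
The Chernoff bound $\mathbb P\{\chi^2\le2rs\}\le(es)^r$ gives $\mathbb P\{\vartheta>t\mid D\}\le(5t^2)^{-r}$ for $t\ge1$. Since $r\ge4$, we have $\mathbb E[\vartheta^6\mid D]\lesssim1$. By (G1), $\mathbb E[\eta^4\mid D]\lesssim\|D\|_\star^4$. The two moment bounds follow from the conditional Cauchy–Schwarz inequality and averaging over $D$. ∎

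*Proof of Theorems 1 and 2.* If $\varepsilon=0$, then (8) forces $\widetilde X=X$, and both algorithms return $P=M$. This happens almost surely when $\zeta=0$. We may therefore assume $\zeta>0$ and apply Lemmas 1 and 2 wherever $\varepsilon>0$.

Part 1 of each theorem follows from (3), the bounds on $\|P-M\|$, and Lemma 3.

Part 2 follows from the bounds on $\kappa-1$ for general $\vartheta$ and Lemma 3.

For Part 3, take $\mathcal G=\{\vartheta=1\}$. On this event, Lemmas 1 and 2 together with (6) give
$$\kappa(P,M)-1\lesssim(1+\varepsilon^2/\zeta^2)\,\Phi_q(r).$$
Now use $\mathbb E\varepsilon^2\lesssim\zeta^2$ and $\mathbb P(\mathcal G)\ge1/2$. For Algorithm 1 we also have $\kappa-1\lesssim\|H-H_{\rm Nys}\|$ on $\mathcal G$, and (4) completes the proof. ∎

### 4.5 Lower bounds

*Proof of Proposition 1.* Let $\Omega$ have $\ell$ columns. For $m\ge\ell$,
$$\|H_{\rm Nys}\|\le\frac{\|H\Omega\|_F^2}{\lambda_{\min}(\Omega^\top H\Omega)}.$$
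The numerator has mean at most $\ell\sum_{j\ge1}\lambda_j^2$. By (G1) with $B=H^{1/2}$, the denominator tends to infinity in probability. Finally, $\kappa(I+H_{\rm Nys},M)$ is within a factor $1+\|H_{\rm Nys}\|$ of $\kappa_2(M)=1+\lambda_1$. ∎

The proof of Theorem 3 has three steps. A method cannot detect rotations that fix the vectors it has seen. Each eigenvector of $H$ has a component outside the span of those vectors. Reflecting that component produces a second Hessian, and no preconditioner suits both.

We adopt the hypotheses of Theorem 3, with $C_0$ sufficiently large. By conditioning on its internal randomness, we may assume that the method is deterministic. We may also assume $\lambda_{r+1}>0$, since otherwise $\Phi_q(r)=0$. In particular, $m>r$.

Let $\mathcal T_i$ be the record of inputs and outputs after $i$ batches. Let $\mathcal S_i\subset\mathbb R^n$ be the span of the inputs to $A$ and the outputs of $A^\top$. Let $\mathcal R_i\subset\mathbb R^m$ be the span of the inputs to $A^\top$ and the outputs of $A$.

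**Lemma 4.** *Given $\mathcal T_i$, the law of $(U,V)$ is invariant under $(U,V)\mapsto(OU,RV)$, for all orthogonal $O$ and $R$ that fix $\mathcal R_i$ and $\mathcal S_i$ pointwise, respectively.*

*Proof.* The case $i=0$ is Haar invariance. For the inductive step, condition on $\mathcal T_{i-1}$. This fixes the next inputs, $\Omega$ to $A$ and $Z$ to $A^\top$. Let $\mathbb G$ be the compact group of pairs $(O,R)$ that fix $\mathcal R_{i-1}+\operatorname{range}Z$ and $\mathcal S_{i-1}+\operatorname{range}\Omega$ pointwise. It preserves the conditional law, and it maps the outputs $(A\Omega,A^\top Z)$ to $(OA\Omega,RA^\top Z)$.

We can thus generate $(U,V)$ by applying an independent Haar element $\gamma\in\mathbb G$ to a copy $(U',V')$. Given the copy and the outputs, $\gamma$ is uniform on a coset $\mathbb G_0\gamma_0$, where $\mathbb G_0$ is the stabilizer of the outputs. Its law is invariant under left multiplication by $\mathbb G_0$, which is the group in the statement. Averaging over the copy completes the induction. ∎

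**Lemma 5.** *Fix $j$ with $\lambda_j>0$, and let $v_j=Ve_j$. With probability at least $0.9$,*
$$\operatorname{dist}(v_j,\mathcal S_q)^2\gtrsim\min\{1,(\tau_q(r)/\lambda_j)^q\}.$$

*Proof.* **Reduction to Gaussian inputs.** Put $L=2\ell$. Let $G\in\mathbb R^{n\times L}$ and $J\in\mathbb R^{m\times L}$ be independent Gaussian matrices, and define
$$\mathcal K_1=\operatorname{range}[G,\Sigma^\top J],\qquad\mathcal K_2=\operatorname{range}[G,\Sigma^\top J,\Sigma^\top\Sigma G].$$
We claim that $\operatorname{dist}(v_j,\mathcal S_q)$ stochastically dominates $\operatorname{dist}(e_j,\mathcal K_q)$.

Let $\Omega,Z$ be the inputs of the first batch. The ranges of $V^\top\Omega$ and $U^\top Z$ are independent, uniformly distributed subspaces of dimension at most $\ell$. They can be coupled to lie in the ranges of Gaussian matrices with $\ell$ columns. This proves the claim for $q=1$.

For $q=2$, let $\Omega',Z'$ be the projections of the inputs of the second batch onto $\mathcal S_1^\perp$ and $\mathcal R_1^\perp$. Then
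$$\mathcal S_2\subset\operatorname{range}[\Omega,A^\top Z,H\Omega,\Omega',A^\top Z'].$$
Given $\mathcal T_1$, replace $(U,V)$ by $(OU,RV)$, with $O,R$ independent Haar elements of the groups in Lemma 4. This preserves the law. Its effect on the distance from $v_j$ to the displayed range is the same as replacing $\Omega',Z'$ by $R^\top\Omega',O^\top Z'$.

Given $(U,V)$, these two matrices span independent uniform subspaces of $\mathcal S_1^\perp$ and $\mathcal R_1^\perp$. Couple them to lie in the projected ranges of fresh Gaussian matrices $G',J'$ with $\ell$ columns. The resulting space is contained in $\operatorname{range}[\Omega,G',A^\top Z,A^\top J',H\Omega]$. Passing to singular coordinates, as for $q=1$, proves the claim.

It now suffices to construct $x\perp\mathcal K_q$ with $x_j=1$ and $\|x\|^2\lesssim1+(\lambda_j/\tau_q(r))^q$, because $\operatorname{dist}(e_j,\mathcal K_q)\ge1/\|x\|$.

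**A correction step.** Fix $B\in\mathbb R^{m\times m}$, a vector $z$, and a subspace $\mathcal X$ on which $B$ has singular values $s_1\ge s_2\ge\cdots$. Let $k\ge4(\sqrt L+5)^2$, and suppose that
$$\omega^2:=ks_k^2+\sum_{i>k}s_i^2>0.$$
If $Y\in\mathbb R^{m\times L}$ is Gaussian, then with probability at least $0.98$ there is $y\in\mathcal X$ with

$$Y^\top B(z+y)=0,\qquad\|y\|^2\le400L\|Bz\|^2/\omega^2. \tag{12}$$

To see this, cap the singular values of $B|_{\mathcal X}$ at $s_k$. The capped map has Frobenius norm $\omega$ and spectral norm at most $\omega/\sqrt k$. By (G1) with $t=4$, the $L$-th singular value of $Y^\top B|_{\mathcal X}$ is at least $\omega/2$ with probability at least $0.99$. By Markov's inequality, $\|Y^\top Bz\|^2\le100L\|Bz\|^2$ with probability at least $0.99$. The solution of least norm then satisfies (12).

**Construction of $x$.** Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $b=\lfloor r/2\rfloor$. Split $G$ into its first $m$ rows $G_1$ and its remaining rows $G_0$.

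Apply (12) with $Y=J$, $B=\Lambda^{1/2}$, $z=e_j$ and $k=r-b$. Take $\mathcal X$ to be the vectors vanishing in coordinates $1,\dots,b$ and $j$. Interlacing gives $s_i^2\ge\lambda_{i+b+1}$, so
$$\omega^2\ge(k-1)\lambda_{r+1}+\sum_{i>r}\lambda_i\gtrsim r\tau_1(r).$$
We obtain $y^{(1)}$ with $\|y^{(1)}\|^2\lesssim\lambda_j/\tau_1(r)$. For $q=1$, put $x^{(1)}=e_j+y^{(1)}$.

For $q=2$, condition on $J$ and apply (12) again, with $Y=G_1$, $B=\Lambda$, $z=e_j+y^{(1)}$, $k=b-L$ and
$$\mathcal X=\{y:\ y_j=0,\ J^\top\Lambda^{1/2}y=0\}.$$
This space has codimension at most $L+1$. Hence $s_i\ge\lambda_{i+L+1}$ and $\omega^2\gtrsim r\tau_2(b)^2$. Moreover, $\|\Lambda z\|^2\le\lambda_j^2+\lambda_{b+1}^2\|y^{(1)}\|^2$. By (5) and monotonicity, the correction $y^{(2)}$ satisfies

$$\|y^{(2)}\|^2\lesssim\frac{\lambda_j^2}{\tau_2(b)^2}+\|y^{(1)}\|^2\lesssim\frac{\lambda_j^2}{\tau_2(r)^2}+\frac{\lambda_j}{\tau_2(r)}.$$

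Put $x^{(1)}=e_j+y^{(1)}+y^{(2)}$.

In both cases, $x^{(1)}_j=1$ and $\|x^{(1)}\|^2\lesssim1+(\lambda_j/\tau_q(r))^q$. Every vector $x=(x^{(1)},x^{(0)})\in\mathbb R^n$ is orthogonal to the columns of $\Sigma^\top J$ and, when $q=2$, to those of $\Sigma^\top\Sigma G$.

It remains to arrange $G^\top x=0$. Since $n-m\ge m>r$, (G1) gives $\|G_1\|\le2\sqrt m$ and $\sigma_{\min}(G_0)\ge\sqrt m/2$ with probability at least $0.99$. The equation $G_0^\top x^{(0)}=-G_1^\top x^{(1)}$ then has a solution with $\|x^{(0)}\|\le4\|x^{(1)}\|$. The total failure probability is at most $0.05$. ∎

**Lemma 6.** *Let $v$ be a unit eigenvector of $H$ with eigenvalue $\lambda>0$. Let $\mathcal S$ be a subspace with $\mathcal S^\perp\cap\ker H\ne\{0\}$, and put $u=\lambda\operatorname{dist}(v,\mathcal S)^2$. There is an orthogonal matrix $R_0$ fixing $\mathcal S$ pointwise such that*
$$\kappa(M,R_0MR_0^\top)^{1/2}\ge1+\frac14\Big(u+\sqrt{\frac{u\lambda}{1+\lambda}}\Big).$$

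*Proof.* We may assume that $\sigma=\operatorname{dist}(v,\mathcal S)>0$. Let $t$ be the normalized projection of $v$ onto $\mathcal S^\perp$, and put $h=t^\top Ht$. Since $H\succeq\lambda vv^\top$, we have $h\ge u$.

Take a unit vector $z\in\mathcal S^\perp\cap\ker H$. The reflection that exchanges $t$ and $z$ fixes $\mathcal S$. It exchanges the values $1+h$ and $1$ of the quadratic form of $M$, so it gives $\kappa^{1/2}\ge1+h$. The expression in parentheses in the statement is at most $\min\{2\lambda,h+\sqrt h\}$. This proves the lemma if $h\ge\lambda/2$ or $h\ge1$.

Otherwise $\sigma^2<1/2$, and $v=\sqrt{1-\sigma^2}\,s+\sigma t$ for a unit vector $s\in\mathcal S$. Taking inner products of $Hv=\lambda v$ with $t$ and $s$ gives

$$s^\top Ht=\frac{\sigma(\lambda-h)}{\sqrt{1-\sigma^2}}\ge\frac{\sigma\lambda}2,\qquad s^\top Hs=\lambda-\frac{\sigma\,s^\top Ht}{\sqrt{1-\sigma^2}}\le\lambda.$$

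Consequently
$$\rho:=\frac{s^\top Mt}{\|s\|_M\|t\|_M}\ge\sqrt{\frac{u\lambda}{8(1+\lambda)}}.$$

The reflection $I-2tt^\top$ fixes $\mathcal S$ and exchanges the vectors $s/\|s\|_M\pm t/\|t\|_M$, whose squared $M$-norms are $2\pm2\rho$. It gives $\kappa^{1/2}\ge(1+\rho)/(1-\rho)\ge1+2\rho$. The better of the two reflections gives $\kappa^{1/2}\ge1+\max\{u,2\rho\}$, which proves the claim. ∎

*Proof of Theorem 3.* Choose $j$ attaining the maximum in $\Phi_q(r)$. Since $\dim\mathcal S_q\le4\ell<m\le\dim\ker H$, Lemma 6 applies to $v_j$ and $\mathcal S_q$. By Lemma 5, with probability at least $0.9$ there is an orthogonal $R_0$ fixing $\mathcal S_q$ pointwise such that

$$\kappa(M,R_0MR_0^\top)\ge(1+c\,\Phi_q(r))^2. \tag{13}$$

Given $(U,V)$, draw $R$ from the Haar measure on the orthogonal matrices that fix $\mathcal S_q$ pointwise. The output $P$ is determined by $\mathcal T_q$. By Lemma 4, $(P,RMR^\top)$ has the same law as $(P,M)$.

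Fix $(U,V)$ for which (13) holds. Comparing Rayleigh quotients gives $\kappa(M_1,M_2)\le\kappa(P,M_1)\kappa(P,M_2)$ for positive definite $M_1,M_2$. Hence

$$\kappa(P,RMR^\top)\;\kappa(P,RR_0MR_0^\top R^\top)\ge(1+c\,\Phi_q(r))^2.$$

The two factors have the same distribution, because $RR_0$ and $R$ do. Each is therefore at least $1+c\,\Phi_q(r)$ with probability at least $1/2$. Averaging over $(U,V)$ gives probability at least $0.45>2/5$. ∎

## 5 Conclusion and future work

The products computed by RandSVD and Nyström support a preconditioner whose quality depends on the Euclidean norm of the eigenvalue tail. A shift and a norm test give SingleView an expected condition number that stays bounded as $\lambda_1$ grows. For $n\ge2m$, the functions $\Phi_1$ and $\Phi_2$ describe the best condition number attainable with constant probability from one and two batches, up to absolute factors in $\kappa-1$ and in the width.

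**Future work.** We have not optimized the constants, studied rounding errors or run experiments, so the practical gain over Nyström remains to be measured. The bounds by $\Phi_q$ and $\Psi_H$ exclude an event of probability at most $5^{-r}$, while the bounds by $\tau_q$ hold in full expectation. It would be useful to remove this exception, to treat $m\le n<2m$ in the lower bound, and to find the optimal rates for three or more batches.
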